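# Shortest Windows for Unbiased Estimation of Error Moments in Nonparametric Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations are needed to estimate the $j$-th error moment at a design point without bias. The regression function is a polynomial of degree at most $p$ on the window, and the errors are independent with arbitrary, possibly different, distributions. For estimators that depend only on the residuals and for $j\neq3$, the exact number is $\max(j+p,\,2p+3)$. For equally spaced points and $j\ge4$, accepting a weighted average of $j$-th moments as the target saves nothing, with one exception: for a linear trend and odd $j$, exactly $j$ observations are needed. The proofs rest on a general theorem about residual-based estimation in heteroscedastic linear models.

## 1 Introduction

Suppose that we observe
$$Y_i=m(x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
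at distinct fixed design points. The errors are independent and centred, and their distributions may change with $i$. We write $\mu_j(x_i)=E\varepsilon_i^j$.

The moment-oriented bootstrap, which is due to Bunke, needs estimates of these moments. In his construction of automatic confidence intervals, Sommerfeld (1997) obtains them for $j=2,3,4$ by smoothing local estimators that use $j$ neighbouring observations. The local estimators are motivated by unbiasedness under a locally linear mean. For the heteroscedastic model he uses only their asymptotic unbiasedness, under smoothness assumptions on the moment functions.

We ask how far this step can be improved. Can the local estimators be made exactly unbiased under heteroscedasticity, for moments of any order and trends of any degree $p$? How long must the window then be? Qualitative smoothness of the moment functions does not help here, since it does not restrict their values at finitely many points.

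Several special cases have been studied. Halmos (1946) showed that $j$ i.i.d. observations are necessary and sufficient for the $j$-th central moment. Unbiased estimation of individual variances from residuals goes back to Rao (1970), and Mallela (1972) studied when it is possible. Kline, Saggio & Sølvsten (2020) use a leave-one-out variance estimator which exists more generally but is not a function of the residuals, as well as products of two split-sample prediction errors. Anatolyev & Sølvsten (2023) treat products of two variances by leaving out three observations.

For higher moments, Pukelsheim (1980) considered a common skewness and kurtosis in linear models, and Evans & Jones (2008) multiply $j$ differences between an observation and distinct neighbours. The evident extension of this product to polynomial trends uses $j$ disjoint groups of $p+1$ neighbours, hence $j(p+1)+1$ observations. It is the only residual-based construction for general $j$ and $p$ that we know of. The literature on optimal difference sequences (see Hall, Kay & Titterington, 1990, and Dai, Tong & Zhu, 2017) concerns the variance.

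We prove that, for $j\ne3$, the exact requirement is
$$\max(j+p,\;2p+3)$$
observations. Thus the costs of the moment order and of the trend do not multiply. The first term is needed by every unbiased estimator. The second is the price of using residuals only. If it is not paid, the variance of every unbiased estimator is unbounded in the trend.

We also solve the problem for weighted averages of moments on an equally spaced design. It turns out that a residual-based estimator with Sommerfeld's window of length $j$ can be exactly unbiased if and only if $p=0$, or $p=1$ and $j$ is odd. In particular, the fourth moment under a linear trend needs five observations, and we give such an estimator explicitly.

The lower bounds hold for all measurable estimators. They concern exact unbiasedness, and do not contradict the consistency of smoothed estimators with shorter windows.

## 2 Unbiased estimation of the error moments

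We number the observations in a window by $1,\dots,N$ and consider the linear model
$$Y=P+\varepsilon,\qquad P\in M,$$
where $M\subset\mathbb R^N$ is a subspace of dimension $d\ge1$. Its orthogonal complement $L=M^\perp$ is the space of contrasts. For a polynomial trend, $M$ consists of the value vectors of the polynomials of degree at most $p$, and $d=p+1\le N$.

A multi-index $\alpha\in\mathbb N_0^N$ is called *admissible* if none of its entries equals 1. A *target of order* $j\ge2$ is a functional
$$\theta=\sum_{\alpha}\theta_\alpha\prod_{i=1}^N\mu_{\alpha_i}(x_i),$$
where the sum runs over the admissible $\alpha$ with $|\alpha|=j$ and the $\theta_\alpha$ are real constants. We use the following terms for a Borel function $T$.

- $T$ is *unbiased* if $ET(P+\varepsilon)$ exists and equals $\theta$ for all $P\in M$ and all independent centred errors with finite moments of every order.
- $T$ is *invariant* if $T(y+P)=T(y)$ for all $y$ and all $P\in M$, that is, if it is a function of the residuals.

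Our main tool is a dual description of estimability. A polynomial $f(t_1,\dots,t_N)$ is called admissible if all its monomials have admissible exponents. Equivalently,
$$\partial_if=0\quad\text{on }\{t_i=0\},\qquad 1\le i\le N. \tag{2.1}$$
A *relation* is a homogeneous admissible polynomial that vanishes on $L$. With $\theta$ we associate the linear functional $\Theta$ on admissible forms of degree $j$ given by $\Theta(t^\alpha)=\alpha!\,\theta_\alpha$. Writing $e_i$ for the unit vectors, we have in particular
$$\Theta(f)=j!\sum_iw_if(e_i)\qquad\text{for}\qquad\theta=\sum_iw_i\mu_j(x_i). \tag{2.2}$$

**Lemma 2.1** *A target of order $j$ has an invariant unbiased estimator if and only if $\Theta(f)=0$ for every relation $f$ of degree $j$. In that case one can take*
$$T(y)=\sum_sc_s\,(t^{(s)}\cdot y)^j,\qquad t^{(s)}\in L. \tag{2.3}$$

An estimator of the form (2.3) remains unbiased when only moments of order $j$ exist.

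The next result shows what happens without invariance. Throughout, $Z$ denotes a standard normal vector and $I$ the ideal generated by the linear forms $P\cdot t$, $P\in M$. This is the ideal of all polynomials that vanish on $L$.

**Proposition 2.1** *Suppose that $\Theta(f)\ne0$ for a relation $f\in I^k$ of degree $j$, where $1\le k<j$. Then there is a constant $c>0$ such that every unbiased $T$ satisfies*
$$\sup_{P\in M,\ |P|\le R}\operatorname{Var}T(P+Z)\ge cR^{2k}\qquad\text{for all }R>0 .$$

By lemma 2.1, the hypothesis holds with $k=1$ whenever no invariant unbiased estimator exists. Hence our existence results stay the same if invariance is replaced by boundedness of $\operatorname{Var}T(P+Z)$ in $P$.

## 3 When residuals suffice

A subspace of dimension $d$ is *in general position* if any $d$ coordinates are linearly independent on it. Its nonzero vectors then have at most $d-1$ zeros, and any $d-1$ zeros can be prescribed. Polynomial trends at distinct points have this property. If $M$ has it, then so does $L$, because a nonzero $t\in L$ with $N-d$ zeros would be a linear dependence between $d$ coordinates on $M$.

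We first describe relations that obstruct every unbiased estimator, invariant or not. Let $0\ne P\in M$ and $k\ge1$. Let $\alpha$ be a multi-index, not necessarily admissible, with the same support as $P$, and put $A=\{i:\alpha_i=1\}$. We define
$$\pi(u,t)=\prod_{i\in A}(1-uP_it_i)\prod_{i\notin A}t_i^{\alpha_i},\qquad
e^{uP\cdot t}\,\pi(u,t)=\sum_{l\ge0}u^lE_l(t), \tag{3.1}$$
and call $f_{\alpha,P,k}=E_{|A|+k}$ an *elementary relation*.

**Lemma 3.1** *The polynomial $f=f_{\alpha,P,k}$ is a relation of degree $|\alpha|+k$. Its derivatives of order less than $k$ vanish on $L$, and its $k$-th derivative tensor is*
$$D^kf(t)=\prod_{i\in A}(-P_i)\;t^\alpha\,P^{\otimes k},\qquad t\in L. \tag{3.2}$$
*If a target of order $|\alpha|+k$ has an unbiased estimator, then $\Theta(f)=0$.*

When all entries of $\alpha$ are 0 or 1 and $j=|\alpha|+k$, we obtain
$$f_{\alpha,P,k}(e_i)=(1-j)P_i^j/j!\,. \tag{3.3}$$
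Therefore unbiased estimation of $\sum w_i\mu_j(x_i)$ requires
$$\sum_iw_iP_i^j=0\quad\text{for every $P\in M$ with fewer than $j$ nonzero entries.} \tag{3.4}$$
This is a regression version of the degree argument of Halmos (1946). Indeed, let $Y_i=P_iB_i$ with independent Bernoulli$(u)$ variables $B_i$. Then $ET$ is a polynomial in $u$ of degree less than $j$, whereas the $j$-th central moment of $B_i$ has degree $j$.

The central step of the paper shows that there are no other obstructions once the contrasts outnumber the parameters.

**Proposition 3.1** *If $M$ is in general position and $N\ge2d+1$, then every relation is a linear combination of elementary relations of the same degree.*

**Theorem 3.1** *Let $M$ be in general position and $N\ge2d+1$.*

*(a) Every target that has an unbiased estimator has an invariant unbiased estimator.*

*(b) All targets of order $j$ have invariant unbiased estimators if and only if $j\le N-d+1$.*

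The condition $N\ge2d+1$ cannot be lowered for any $d$. By theorem 4.1 below, (a) fails for polynomial trends with $N=2d$.

## 4 Shortest windows for polynomial trends

From now on the trend is a polynomial of degree at most $p\ge0$. We begin with the moment at a single design point.

**Theorem 4.1** *Let $x_1,\dots,x_N$ be distinct, let $x_{i_0}$ be any one of them, and let $\theta=\mu_j(x_{i_0})$ with $j\ge2$.*

*(a) An unbiased estimator exists if and only if $N\ge j+p$.*

*(b) For $j\ne3$, an invariant unbiased estimator exists if and only if*
$$N\ge\max(j+p,\;2p+3).$$
*For $j=3$, one exists if and only if $N\ge(3p+5)/2$.*

*(c) If $j$ is even and $N\le2p+2$, there is a constant $c>0$ such that every unbiased estimator satisfies $\sup_{|P|\le R}\operatorname{Var}T(P+Z)\ge cR^{j}$ for all $R>0$.*

As an example, take $j=4$, $p=1$ and equally spaced points. With the contrasts
$$A=Y_i-\tfrac12(Y_{i-1}+Y_{i+1}),\qquad B=Y_i-\tfrac12(Y_{i-2}+Y_{i+2}),$$
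$$C=Y_{i+1}-Y_{i-1}-\tfrac12(Y_{i+2}-Y_{i-2}),$$
put
$$\tilde\mu_4(x_i)=\tfrac19\left(C^4-16A^4+40A^3B-24A^2B^2+10AB^3-B^4\right).$$
On expansion, $Y_i^4$ has coefficient 1. All other fourth powers and all products $Y_a^2Y_b^2$ with $a\ne b$ have coefficient 0. Thus, under a linear trend, the expectation is exactly $\mu_4(x_i)$, whatever the distributions of the four neighbouring errors. The product construction would need nine observations.

Local estimators often aim at a weighted average. For instance, under a linear trend $(2Y_i-Y_{i-1}-Y_{i+1})^3/6$ estimates the average of three third moments with weights $(-1,8,-1)/6$. For equally spaced points, let $\bar N(j,p)$ be the smallest $N$ for which some target
$$\sum_{i=1}^Nw_i\mu_j(x_i),\qquad w_i\in\mathbb R,\quad\sum_i w_i=1,$$
has an invariant unbiased estimator.

**Theorem 4.2** *For $j\ge4$,*
$$\bar N(j,p)=\begin{cases}j,&\text{if $p=1$ and $j$ is odd},\\ \max(j+p,\;2p+3),&\text{otherwise.}\end{cases}$$
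*In the first case the weights for $N=j$ are unique and are determined by*
$$\sum_{i=1}^jw_i(x-x_i)^j=\prod_{i=1}^j(x-x_i). \tag{4.1}$$
*Furthermore, $\bar N(2,p)=p+2$, and $\bar N(3,p)$ is the smallest odd integer not less than $p+2$.*

The three-point estimator above is thus the first member of an exceptional family. The next member has the weights $(13,-112,438,-112,13)/240$.

For a linear trend and even $j\ge4$, the additional observation is entirely due to heteroscedasticity.

**Proposition 4.1** *Let $p=1$ and $N=j\ge4$, with equally spaced points. There is an invariant estimator which is unbiased for $\mu_j$ whenever the errors are identically distributed.*

Finally we return to the smoothing step in model (1.1), with equally spaced points in $[0,1]$. Fix $j$ and $p$, and let $N$ be the smallest value allowed by theorem 4.1(b). For each $i$ choose $N$ consecutive points containing $x_i$. Let $\tilde\mu_j(x_i)$ be an unbiased estimator of the form (2.3) on this window, using one fixed polynomial for each position of $x_i$ in the window. Put
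$$\hat\mu_j=\sum_i\omega_i\tilde\mu_j(x_i),$$
with nonrandom weights satisfying $\sum|\omega_i|=O(1)$ and $\sum\omega_i^2=O((n\lambda)^{-1})$, such as kernel weights with bandwidth $\lambda$.

**Corollary 4.1** *If $m\in C^{p+1}[0,1]$ and the moments $E\varepsilon_i^{2j}$ are uniformly bounded, then*
$$E\hat\mu_j=\sum_i\omega_i\mu_j(x_i)+O(n^{-p-1}),\qquad \operatorname{Var}\hat\mu_j=O((n\lambda)^{-1}).$$

Apart from the remainder, the bias is that of a smoother applied to the unobserved $\varepsilon_i^j$. In contrast to lemma 2.1 of Sommerfeld (1997), no continuity of the other moment functions is assumed.

## 5 Proofs

### Proof of lemma 2.1

Let $T$ be unbiased, not necessarily invariant, and put $G(y)=ET(y+Z)$. Since $T$ is integrable under the law of $2Z$, the function $G$ is smooth and may be differentiated under the Gaussian convolution integral.

Let $\xi_1,\dots,\xi_N$ be independent of each other and of $Z$, taking the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Then $E\xi_i=0$ and $E\xi_i^a>0$ for all $a\ge2$. Unbiasedness for the errors $Z_i+s_i\xi_i$ gives
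$$EG\big(P+(s_i\xi_i)_i\big)=\sum_\alpha\theta_\alpha\prod_iE(Z_i+s_i\xi_i)^{\alpha_i}.$$
The right-hand side does not depend on $P$, and its part of degree $j$ in $s$ is $\sum\theta_\alpha s^\alpha E\xi^\alpha$. For admissible $\alpha$, we apply $\partial_s^\alpha$ at $s=0$ and divide by $E\xi^\alpha$. This yields, for every admissible form $f$,
$$f(\partial)G\ \text{ is constant on }M,\text{ and the constant is }\Theta(f)\text{ if }\deg f=j. \tag{5.1}$$
If $T$ is invariant, then $(P\cdot\partial)G=0$ for all $P\in M$. Hence $f(\partial)G=0$ for $f\in I$, and $\Theta$ vanishes on the relations of degree $j$.

Conversely, suppose that $\Theta$ vanishes on these relations. Then $\Theta(f)$ depends only on the restriction of $f$ to $L$. Point evaluations span the dual of any finite-dimensional space of functions, so
$$\Theta(f)=j!\sum_sc_sf(t^{(s)})$$
for some $t^{(s)}\in L$ and real $c_s$. The polynomial (2.3) is invariant. For admissible $\alpha$, its coefficient of $y^\alpha$ is $\Theta(t^\alpha)/\alpha!=\theta_\alpha$. All other monomials in $\varepsilon$ have expectation zero, so the estimator is unbiased. ∎

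### Proof of proposition 2.1

Let $\ell_1,\dots,\ell_d$ be the linear forms $P\cdot t$ that belong to an orthonormal basis of $M$. Write $f=\sum_{|\beta|=k}\ell^\beta g_\beta$ with forms $g_\beta$ of degree $j-k\ge1$. By (5.1),
$$\Theta(f)=\sum_{|\beta|=k}\ell(\partial)^\beta\big[g_\beta(\partial)G\big](P),\qquad P\in M.$$
The operators $\ell(\partial)^\beta$ differentiate along $M$. Let $\varphi$ be a smooth probability density on $M$ supported in the unit ball. We integrate against $R^{-d}\varphi(P/R)$ and integrate by parts $k$ times, which gives
$$|\Theta(f)|\le CR^{-k}\max_\beta\sup_{|P|\le R}|g_\beta(\partial)G(P)|.$$
Now $g_\beta(\partial)G(P)=E[T(P+Z)H_\beta(Z)]$, where $H_\beta$ is a fixed combination of Hermite polynomials of degree $j-k$. As $EH_\beta(Z)=0$, this is at most $C'(\operatorname{Var}T(P+Z))^{1/2}$ in absolute value. The constants do not depend on $T$ or $R$. ∎

### Proof of lemma 3.1

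The function $e^{uP\cdot t}\pi(u,t)$ is a product of factors in the separate variables $t_i$. These factors are
$$1\quad(\alpha_i=0),\qquad e^{uP_it_i}(1-uP_it_i)\quad(\alpha_i=1),\qquad e^{uP_it_i}t_i^{\alpha_i}\quad(\alpha_i\ge2).$$
None has a linear term in $t_i$. Hence every $E_l$ is admissible. It is homogeneous of degree $l+|\alpha|-|A|$.

Put $a=|A|$ and write $\pi=\sum_{l\le a}u^l\pi_l(t)$. Then
$$f=\sum_{l=0}^a\frac{(P\cdot t)^{a+k-l}}{(a+k-l)!}\,\pi_l(t),\qquad \pi_a=\prod_{i\in A}(-P_i)\,t^\alpha .$$
Since $P\cdot t=0$ on $L$, this proves the assertions about $f$ and its derivatives.

Finally, the coefficient of $u^{a+k}$ in $\pi=e^{-uP\cdot t}\sum u^lE_l$ is zero, so that
$$f=-\sum_{l=1}^{a+k}\frac{(-P\cdot t)^l}{l!}\,E_{a+k-l}.$$
Let $T$ be unbiased. By (5.1), each function $E_{a+k-l}(\partial)G$ is constant on $M$, so its derivatives in the direction $P$ vanish there. Consequently $\Theta(f)=f(\partial)G(0)=0$. ∎

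### Proof of proposition 3.1

We use the notation of lemma 6.1. Let $f\ne0$ be a relation of degree $j$. Let $k$ be the smallest integer for which $\Phi=D^kf$ does not vanish identically on $L$. Then $1\le k\le j$.

Since $D^{k-1}f$ vanishes on $L$, the contraction of $\Phi(t)$ with any vector of $L$ is zero for $t\in L$. Thus $\Phi$ maps $L$ into $S^k(M)$.

Now let $t\in L$ lie in the hyperplane $H_i=\{t_i=0\}$. By (2.1),
$$\Phi(t)(e_i,v_1,\dots,v_{k-1})=0\qquad\text{for }v_1,\dots,v_{k-1}\in H_i .$$
By general position, $H_i+L=\mathbb R^N$. As $\Phi(t)$ annihilates $L$, the same equation holds for arbitrary $v_1,\dots,v_{k-1}$. So the contraction of $\Phi(t)$ with $e_i$ vanishes.

We have $\dim L=N-d>d$, and lemma 6.1 applies. Taking homogeneous parts, we obtain
$$\Phi(t)=\sum_{|\alpha|=j-k}t^\alpha\Psi_\alpha\quad(t\in L),\qquad \Psi_\alpha\in S^k(M_\alpha).$$

If $M_\alpha\ne0$, then $\alpha$ has at most $d-1$ zeros, so no coordinate in the support of $\alpha$ vanishes identically on $M_\alpha$. The vectors $P\in M_\alpha$ with the same support as $\alpha$ are therefore dense in $M_\alpha$, and their powers $P^{\otimes k}$ span $S^k(M_\alpha)$.

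By (3.2), some linear combination of elementary relations of degree $j$ has the same derivatives on $L$ as $f$ up to order $k$. After subtracting it, we are left with zero or with a relation that has a larger value of $k$. Since $k\le j$, the procedure terminates. ∎

### Proof of theorem 3.1

If an unbiased estimator exists, then $\Theta$ vanishes on the elementary relations by lemma 3.1. By proposition 3.1 it vanishes on all relations of degree $j$. Lemma 2.1 now gives (a).

A nonzero $P\in M$ has at least $N-d+1$ nonzero entries. Hence every elementary relation has degree at least $N-d+2$. For $j\le N-d+1$ there is thus no nonzero relation of degree $j$, and lemma 2.1 applies to every target.

For $j>N-d+1$, choose $P\in M$ with exactly $N-d+1$ nonzero entries, among them $P_1$. By (3.4), the target $\mu_j(x_1)$ has no unbiased estimator. ∎

### Proof of theorem 4.1

(a) Let $N<j+p$. A polynomial of degree $p$ whose zeros are $p$ design points other than $x_{i_0}$ violates (3.4).

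Conversely, let $N\ge j+p$. For $1\le k\le j-1$ choose a set $J$ of $k+p$ indices different from $i_0$. Consider the forms $\prod_{i\in S}P_i$ on $M$, where $S\subset J$ and $|S|=k$. At the polynomial whose zeros are the $x_i$ with $i\in J\setminus S$, only the form belonging to $S$ is nonzero. So these $\binom{k+p}{k}$ forms are linearly independent, and they are a basis of the forms of degree $k$ on $M$. (This is the interpolation argument of Chung & Yao, 1977.)

Write $P_{i_0}^k=\sum_Sc_S\prod_{i\in S}P_i$ and put $U_k=\sum_Sc_S\prod_{i\in S}Y_i$, $U_0=1$. Then $EU_k=P_{i_0}^k$, and $U_k$ is independent of $Y_{i_0}$. By the binomial theorem,
$$\sum_{k=0}^{j-1}(-1)^k\binom jkY_{i_0}^{j-k}U_k+(-1)^jY_{i_0}U_{j-1}$$
is unbiased.

(b) Put $b_i=\prod_{l\ne i}(x_i-x_l)$ and $r=N-p-2$. The divided difference $\sum_ig(x_i)/b_i$ vanishes for every polynomial $g$ of degree at most $N-2$. Comparing dimensions, we find
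$$L=\{(q(x_i)/b_i)_i:\ \deg q\le r\}.$$

Let $N\le2p+2$. Then $2r\le N-2$, so
$$Q(t)=\sum_ib_it_i^2$$
is a relation. Since $Q(e_{i_0})\ne0$, no invariant unbiased estimator exists for $j=2$. For $j\ge4$, the form $t_i^{j-2}Q$ is also a relation. It is nonzero at $e_i$ and zero at the other unit vectors. By (2.2) and lemma 2.1,
$$\text{for $j\ge4$ and $N\le2p+2$, }\ \sum_iw_i\mu_j(x_i)\ \text{ has an invariant unbiased estimator only if }w=0. \tag{5.2}$$
Together with (a), this proves necessity for $j\ne3$. Sufficiency is theorem 3.1(b) with $d=p+1$.

For $j=3$, the admissible forms are $\sum c_it_i^3$. If $3r\le N-2$, then $\sum b_i^2t_i^3$ is a relation that is nonzero at $e_{i_0}$. Suppose instead that $3r\ge N-1$. The cubes $q^3$ include all powers $(x-a)^{3r}$, so they span the polynomials of degree at most $3r$. These take arbitrary values at the $N$ points, and there is no nonzero relation. The condition $3r\ge N-1$ is equivalent to $N\ge(3p+5)/2$.

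(c) The relation $Q^{j/2}$ lies in $I^{j/2}$ and is nonzero at $e_{i_0}$. We apply proposition 2.1 with $k=j/2$. ∎

### Proof of theorem 4.2

Let $j\ge4$. Theorem 4.1 gives $\bar N\le\max(j+p,2p+3)$, and (5.2) gives $\bar N\ge2p+3$. Taking $P$ constant in (3.4) shows that $\bar N\ge j$, which settles $p=0$.

A window can always be enlarged by unused observations. For $p\ge1$ it therefore remains to decide whether $N=j+p-1$ is possible. For this $N$, condition (3.4) reads
$$\sum_iw_i\prod_{l\in S}(x_i-x_l)^j=0\qquad\text{for every set $S$ of $p$ indices.} \tag{5.3}$$

*Even $j$.* Let $J$ be any set of $j$ indices, and let $V(x)=\prod_{l\notin J}(x-x_l)$, which has degree $p-1$. By (5.3), the numbers $w_iV(x_i)^j$, $i\in J$, solve the system (6.1) for the points $x_i$, $i\in J$. They vanish by lemma 6.2. Hence $w=0$, a contradiction.

*Odd $j$ and $p\ge2$.* Let $J$ be any set of $j+1$ consecutive indices, and define $V$ as before. It now has degree $p-2$. After an affine change of variable, the numbers $v_i=w_iV(x_i)^j$, $i\in J$, satisfy the hypothesis of lemma 6.3. Again $w=0$.

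*Odd $j$ and $p=1$.* Here $N=j$. By lemma 6.2, the system (5.3) has exactly one solution with $\sum w_i=1$, and it satisfies (4.1). Since $N\ge5=2d+1$, proposition 3.1 applies.

A nonzero $P\in M$ has at least $j-1$ nonzero entries. So an elementary relation of degree $j$ must have $k=1$, and its $\alpha$ must consist of $j-1$ ones and one zero. By (3.3) and (5.3), $\Theta$ vanishes on all these relations. Lemma 2.1 supplies the estimator.

Finally let $j\in\{2,3\}$. For $N=p+1$ every invariant statistic is constant. For $N=p+2$, the space $L$ is spanned by the vector with entries $t_i=(-1)^i\binom{p+1}{i}$, $0\le i\le p+1$. By (2.3), the attainable weights are the multiples of $(t_i^j)_i$.

For $j=2$ their sum is nonzero. For $j=3$ the sum is zero by symmetry if $p+1$ is odd. If $p+1=2h$, it equals $(-1)^h(3h)!/h!^3\ne0$ by Dixon's identity. For even $p$, the difference of order $p+2$ therefore gives an estimator with $N=p+3$. ∎

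### Proof of proposition 4.1

Let $f$ be a symmetric relation of degree $j$. It vanishes on all images of $L$ under permutations of the coordinates. These are $j!/2>j$ distinct hyperplanes of $\{\sum t_i=0\}$. Hence $f$ vanishes on $\{\sum t_i=0\}$ and is a relation for the constant trend. By the proof of theorem 3.1(b) with $d=1$, it follows that $f=0$.

As in the proof of lemma 2.1, every linear functional on the symmetric admissible forms of degree $j$ is then a combination of evaluations at points of $L$. We choose the functional with value $j!$ at $\sum t_i^j$ and value 0 at the other admissible monomial symmetric polynomials.

In the resulting estimator (2.3), the coefficients of the $y_i^j$ sum to 1. The coefficients in every other permutation orbit of admissible monomials sum to 0. For i.i.d. errors its expectation is $\mu_j$. ∎

### Proof of corollary 4.1

On each window, $m$ differs from a Taylor polynomial of degree $p$ by a vector $\delta=O(n^{-p-1})$. By invariance, $T(Y)=T(\varepsilon+\delta)$. Only finitely many polynomials $T$ occur, and they do not depend on $n$. Hence
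$$E\tilde\mu_j(x_i)=\mu_j(x_i)+O(n^{-p-1}),\qquad \operatorname{Var}\tilde\mu_j(x_i)=O(1),$$
uniformly in $i$. Local estimators with $|i-l|\ge2N-1$ are independent, and both assertions follow. ∎

## 6 Some technical lemmas

For a subspace $M\subset\mathbb R^N$, let $S^k(M)$ be the span of the tensors $P^{\otimes k}$, $P\in M$. It consists of the symmetric $k$-tensors whose contraction with every vector of $M^\perp$ vanishes. For a multi-index $\alpha$ we put
$$M_\alpha=\{P\in M:\ P_i=0\text{ whenever }\alpha_i=0\}.$$
The proof of the first lemma uses deletion and restriction, a standard method for hyperplane arrangements (see Orlik & Terao, 1992). The two subspaces in it need not be orthogonal.

**Lemma 6.1** *Let $L,M\subset\mathbb R^N$ be subspaces, each in general position, with $\dim L>\dim M$, and let $k\ge1$. Let $\Phi:L\to S^k(M)$ be a polynomial map. Assume that, for every $i$, the contraction of $\Phi(t)$ with $e_i$ vanishes whenever $t_i=0$. Then $\Phi$ is a finite sum of terms $t^\alpha\Psi$ with $\Psi\in S^k(M_\alpha)$.*

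**Proof.** Note first that every such term satisfies the hypothesis. We use induction on $N$. The case $M=0$ is trivial.

If $L=\mathbb R^N$, write $\Phi=\sum t^\alpha\Psi_\alpha$. Setting $t_i=0$ shows that the contraction of $\Psi_\alpha$ with $e_i$ vanishes whenever $\alpha_i=0$. This is the assertion.

There remains the case $1\le\dim M<\dim L<N$. The spaces
$$L'=\{t\in L:t_N=0\},\qquad M'=\{P\in M:P_N=0\}$$
are in general position in $\mathbb R^{N-1}$, and each has lost one dimension. The restriction of $\Phi$ to $L'$ takes values in $S^k(M')$. By induction it is a sum of terms of the required form with $\alpha_N=0$. We regard these terms as maps on $L$ and subtract them. Thus we may assume that $\Phi=t_N\Phi'$ for a polynomial map $\Phi':L\to S^k(M)$.

Since $\dim L\ge2$, the coordinate $t_N$ does not vanish identically on $L\cap\{t_i=0\}$ for $i<N$. Hence $\Phi'$ satisfies the contraction condition for all $i<N$.

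Deleting the last coordinate maps $L$ and $M$ isomorphically onto subspaces in general position in $\mathbb R^{N-1}$. By induction, $\Phi'$ is a sum of terms $t^\alpha\Psi$ with $\alpha_N=0$ and $\Psi\in S^k(M_{\alpha+e_N})$. Multiplication by $t_N$ completes the proof. ∎

The next lemma belongs to the classical apolarity theory of binary forms. We include a direct proof.

**Lemma 6.2** *Let $z_1,\dots,z_j$ be distinct real numbers, and consider the system*
$$\sum_{i=1}^j\kappa_i(z_i-z_l)^j=0,\qquad 1\le l\le j. \tag{6.1}$$
*For even $j$ its only solution is 0. For odd $j$ its solutions are the multiples of a unique solution with $\sum\kappa_i=1$, and this solution satisfies*
$$\sum_i\kappa_i(x-z_i)^j=\prod_i(x-z_i). \tag{6.2}$$

**Proof.** For any solution, the polynomial $\sum\kappa_i(x-z_i)^j$ vanishes at all $z_l$. It therefore equals $(\sum\kappa_i)\prod(x-z_i)$. The powers $(x-z_i)^j$ are linearly independent, so a solution with $\sum\kappa_i=0$ is zero. For odd $j$, the matrix of (6.1) is skew-symmetric of odd order and hence singular. This proves the assertion for odd $j$.

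Let $j$ be even, and put
$$H=\sum\prod_{\{a,b\}}(z_a-z_b)^2>0,$$
where the sum runs over all partitions of $\{1,\dots,j\}$ into pairs. As a polynomial in $z$, $H$ is symmetric, homogeneous of degree $j$, and of degree 2 in each variable. In terms of the elementary symmetric polynomials $\sigma_0,\dots,\sigma_j$, it therefore has the form
$$H=\sum_{a=0}^jc_a\sigma_a\sigma_{j-a},\qquad c_a=c_{j-a}.$$
Moreover, $H$ is translation invariant, and $\sum_i\partial_i\sigma_a=(j-a+1)\sigma_{a-1}$. This gives $(j-a)c_{a+1}+(a+1)c_a=0$, that is, $c_a=(-1)^ac_0/\binom ja$.

A nonzero solution of (6.1) could be normalized to satisfy (6.2). Then $\sigma_a=\binom ja\sum_i\kappa_iz_i^a$, and
$$H=c_0\sum_i\kappa_i\sum_a(-z_i)^a\sigma_{j-a}=c_0\sum_i\kappa_i\prod_l(z_l-z_i)=0 .$$
This contradicts $H>0$. ∎

**Lemma 6.3** *Let $j\ge5$ be odd. If real numbers $v_0,\dots,v_j$ satisfy*
$$\sum_{i=0}^jv_i(i-a)^j(i-b)^j=0\qquad\text{for all distinct }a,b\in\{0,\dots,j\},$$
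*then $v=0$.*

**Proof.** Let $\kappa_0,\dots,\kappa_{j-1}$ be the normalized solution of (6.1) for the points $0,\dots,j-1$. By uniqueness, $\kappa_i=\kappa_{j-1-i}$. We apply lemma 6.2 first with $b=j$ and then with $b=0$. This gives constants $c,c'$ such that
$$v_i(j-i)^j=c\,\kappa_i\quad(0\le i<j),\qquad v_i\,i^j=c'\kappa_{i-1}\quad(0<i\le j).$$

Suppose that $v\ne0$. The hypothesis rules out vectors with a single nonzero entry, so $c$ and $c'$ are nonzero. With $\rho=c'/c$ we obtain
$$\kappa_i=\kappa_0\,\rho^i\binom{j-1}{i}^j .$$
Since $\kappa_0=\kappa_{j-1}\ne0$, we have $\rho=\pm1$.

Write $j=2h+1$. We centre the points at $h$ and compare the coefficients of $x^{j-2}$ in (6.2). This yields
$$\sum_{s=-h}^hs^2\kappa_{h+s}=-\frac{j+1}{12}\le-\frac12 . \tag{6.3}$$
If $\rho=1$, all $\kappa_i$ are positive, which contradicts (6.3).

If $\rho=-1$, the signs alternate, and for $0\le s<h$
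$$\left|\frac{\kappa_{h+s+1}}{\kappa_{h+s}}\right|\le\Big(\frac h{h+1}\Big)^{2h+1}<e^{-2}<\frac17 .$$
Thus both $|\kappa_{h+s}|$ and $s^2|\kappa_{h+s}|$ decrease for $s\ge1$. The bounds for alternating sums give
$$1=\Big|\sum_s\kappa_{h+s}\Big|\ge\tfrac57|\kappa_h|,\qquad \Big|\sum_ss^2\kappa_{h+s}\Big|\le\tfrac27|\kappa_h|\le\tfrac25 .$$
This again contradicts (6.3). ∎
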